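\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{H^1(\mu)}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the Mercer representation of $\Hone$\\
with the Poincar\'e basis on a compact interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability distribution with a positive, continuous and
piecewise $C^1$ density on a compact interval. \citet{RLG} proved that $\Hone$
has a continuous reproducing kernel, that the expansion of this kernel in the
Poincar\'e basis converges uniformly, and that the kernel factorizes into two
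solutions of a differential equation. Their argument rests on the theory of Green
functions and on Mercer's theorem. We give a short self-contained proof which uses
neither. One chain of inequalities yields the expansion, its uniform convergence
and the continuity of the kernel together. The factorization comes from a
combination of two sections of the kernel which has zero Cauchy data. The proof
also shows that the uniform error after $M$ terms is $O(M^{-1})$, with an
explicit constant.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Motivation.}
In a reproducing kernel Hilbert space (RKHS), the worst-case error of a quadrature
is an explicit function of the kernel. For the Sobolev space $\Hone$ on $[a,b]$,
the kernel $K$ rarely has a closed form. \citet{RLG} therefore design quadratures
for a truncation $K_M$ of $K$, built from the eigenfunctions attached to the
Poincar\'e inequality of $\mu$.

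\paragraph{Problem considered.}
That approach is justified by their main result \citep[Proposition~4]{RLG}, which
describes $K$ in two ways: as the uniform limit of the $K_M$, and as a
\emph{single-pair} kernel $\psi(\min(x,y))\chi(\max(x,y))/C$. Our purpose is to
prove the whole of this statement, recalled as Proposition~\ref{prop:main}, by
simpler means.

\paragraph{Earlier proofs.}
The original proof identifies $K$ with the Green function of a Sturm--Liouville
problem. It takes the single-pair form from \citet{GK}, deduces that $K$ is
continuous, and applies Mercer's theorem. The shortest alternative known to us
starts from the pointwise expansion of $K$ in an orthonormal basis of $\Hone$
\citep[Remark~3]{RLG}. One then proves separately that $K$ is continuous, applies
Dini's theorem on the diagonal, and leaves the diagonal by the Cauchy--Schwarz
inequality. This is in essence the usual proof of Mercer's theorem
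\citep[see e.g.][]{Gheondea}, and the single-pair form remains to be established.
Both routes import the eigenfunctions from a spectral theorem
\citep[Theorem~2]{RBI}.

\paragraph{Idea of the proof.}
Write $K_x=K(x,\cdot)$. We obtain each description of $K$ by looking at a single
function.
\begin{itemize}
\item The remainder $r=K_x-K_M(x,\cdot)$ has squared Sobolev norm $r(x)$, and its
$L^2$ norm is much smaller than its Sobolev norm. An elementary interpolation
inequality then bounds $\|r\|_\infty^2$ by a small multiple of $\|r\|_\infty$.
Neither pointwise convergence nor continuity of $K$ is needed beforehand, and
Dini's theorem is not used.
\item The function $K(a,b)K_y-K(a,y)K_b$ solves a linear differential equation on
$[a,y]$ with zero data at $a$, so it vanishes there. This is the single-pair form.
No Green function has to be constructed and identified with $K$, and no Wronskian
or existence theorem for differential equations is involved.
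\end{itemize}

\paragraph{Links with literature.}
The tools are classical, and our contribution is the short route through them.
Lemma~\ref{lem:interp} is the one-dimensional case of an inequality that
\citet{Agmon} used to bound kernels of elliptic problems. Lemma~\ref{lem:cauchy}
is uniqueness for the Cauchy problem, which also underlies the textbook form of
Green functions. Lemma~\ref{lem:basis} is the variational construction of
eigenfunctions \citep[Chapter~VI]{CH}. The Sobolev norm of $r$ is the power
function of kernel approximation, studied for eigenspaces by \citet{SS}. The
closest work we know is that of \citet{Takhanov}, who applies Gagliardo--Nirenberg
inequalities to the Mercer remainder. He obtains rates for twice differentiable
kernels, which $K$ is not, and takes Mercer's theorem as an input. For
Sturm--Liouville problems with $C^2$ coefficients, \citet{Habermann} finds the
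pointwise limit of $M$ times the remainder. Our eigenvalue bound in
Section~\ref{sec:error} borrows a device of \citet{EF}.

\paragraph{Paper organization.}
Section~\ref{sec:background} proves three elementary lemmas, including all that we
need about the Poincar\'e basis. Section~\ref{sec:main} proves the main result.
Section~\ref{sec:error} is a complement on the speed of convergence.

\section{Background}
\label{sec:background}

Throughout, $\mu$ is a probability distribution on $[a,b]$, where
$-\infty<a<b<\infty$, with a positive continuous density $\rho=e^{-V}$. This covers
the class $\mathcal B$ of \citet{RLG}, in which $\rho$ is also piecewise $C^1$.
The inner product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$
and $\|\cdot\|$. The space $H=\Hone$ consists of the absolutely continuous real
functions $f$ with $f'\in L^2(\mu)$. It is dense in $L^2(\mu)$, and it is a Hilbert
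space for
$$\langle f,g\rangle_H=\langle f,g\rangle+\langle f',g'\rangle.$$

\subsection{Two facts from calculus}

\begin{lem}[Interpolation inequality]
\label{lem:interp}
Let $c=1+2/\min\rho$. Then $\|f\|_\infty^2\le c\,\|f\|\,\|f\|_H$ for all $f\in H$.
\end{lem}

\begin{proof}
For all $x,y\in[a,b]$,
$$f(x)^2\le f(y)^2+2\int_a^b|ff'|\,dt\le f(y)^2+\frac{2}{\min\rho}\|f\|\,\|f'\|.$$
Integrate with respect to $d\mu(y)$, and use $\|f\|,\|f'\|\le\|f\|_H$.
\end{proof}

For $\lambda\in\R$, we read the equation $f''-V'f'=-\lambda f$ as
$(\rho f')'=-\lambda\rho f$, with $f$ and $\rho f'$ of class $C^1$. For
$\mu\in\mathcal B$, the product rule shows that this is the usual notion of
solution in $H^2(\mu)$. Thus $f$ is a solution on $[a,y]$ with $f'(a)=0$ if and
only if
\begin{equation}
\label{eq:integrated}
\rho(t)f'(t)=-\lambda\int_a^t f\,d\mu,\qquad a\le t\le y.
\end{equation}

\begin{lem}[Weak solutions and uniqueness]
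\label{lem:cauchy}
Let $y\in(a,b]$, $\lambda\in\R$ and $f\in H$.
\begin{itemize}
\item[(i)] If $\langle f',g'\rangle=\lambda\langle f,g\rangle$ for every $g\in H$
vanishing on $[y,b]$, then the restriction of $f$ to $[a,y]$ satisfies
\eqref{eq:integrated}.
\item[(ii)] If \eqref{eq:integrated} holds and $f(a)=0$, then $f=0$ on $[a,y]$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $t\in[a,y]$, the choice $g(s)=\max(t-s,0)$ gives
$-\int_a^t\rho f'\,ds=\lambda\int_a^t(t-s)f(s)\,d\mu(s)$. Differentiating in $t$
yields \eqref{eq:integrated} almost everywhere. So $f'$ has a continuous version on
$[a,y]$, and the equality holds everywhere.

(ii) Let $u(t)=\int_a^t|f|\,ds$. Dividing \eqref{eq:integrated} by $\rho$ and
integrating gives $u'=|f|\le Au$ on $[a,y]$, for a constant $A$. Hence
$e^{-At}u(t)$ is non-increasing. It is non-negative and zero at $a$, so $u=0$ on
$[a,y]$.
\end{proof}

\subsection{The Poincar\'e basis}

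\begin{defi}[Eigenfunctions of the Poincar\'e operator]
A non-zero $\varphi\in H$ is an eigenfunction, with eigenvalue $\lambda$, if
$\langle\varphi',g'\rangle=\lambda\langle\varphi,g\rangle$ for all $g\in H$.
\end{defi}

Taking $g=\varphi$ shows that $\lambda\ge0$. With $\alpha=(1+\lambda)^{-1}$, the
definition becomes
\begin{equation}
\label{eq:eigen}
\langle\varphi,g\rangle=\alpha\,\langle\varphi,g\rangle_H\qquad\text{for all }g\in H.
\end{equation}
In particular, being orthogonal to an eigenfunction means the same in $H$ and in
$L^2(\mu)$, and eigenfunctions with different eigenvalues are orthogonal. The next
lemma provides the objects that appear in the main result. It is standard, and we
prove it so as not to rely on any spectral theorem.

\begin{lem}[Poincar\'e basis and Rayleigh's principle]
\label{lem:basis}
The eigenvalues are simple and form a sequence $0=\lambda_0<\lambda_1<\cdots$
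tending to infinity. The corresponding eigenfunctions $\varphi_m$, normalized by
$\|\varphi_m\|=1$, form an orthonormal basis of $L^2(\mu)$. With
$\alpha_m=(1+\lambda_m)^{-1}$,
\begin{equation}
\label{eq:rayleigh}
\|f\|^2\le\alpha_m\|f\|_H^2\qquad
\text{for all $f\in H$ orthogonal to }\varphi_0,\dots,\varphi_{m-1}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:interp}, a bounded, weakly convergent sequence of $H$ is
uniformly bounded and converges pointwise. It therefore converges in $L^2(\mu)$.

Suppose that $m\ge0$ orthonormal eigenfunctions $\varphi_0,\dots,\varphi_{m-1}$
have been chosen, and let $E\ne\{0\}$ be their orthogonal complement in $H$. The
unit ball of $E$ is weakly sequentially compact, so $\|f\|^2$ attains a maximum
$\alpha_m>0$ on it. This gives \eqref{eq:rayleigh}. Let $\varphi_m$ be a maximizer,
rescaled so that $\|\varphi_m\|=1$. The form
$Q(f,g)=\alpha_m\langle f,g\rangle_H-\langle f,g\rangle$ is positive semidefinite
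on $E$, and $Q(\varphi_m,\varphi_m)=0$. By the Cauchy--Schwarz inequality,
$Q(\varphi_m,g)=0$ for $g\in E$. The same holds for $g=\varphi_j$ with $j<m$, since
both terms vanish. Thus $\varphi_m$ satisfies \eqref{eq:eigen} with
$\alpha=\alpha_m$, and the construction continues.

The sequence $(\alpha_m)$ is non-increasing. The functions
$\sqrt{\alpha_m}\,\varphi_m$ are orthonormal in $H$, so they tend weakly to $0$,
and $\alpha_m=\|\sqrt{\alpha_m}\,\varphi_m\|^2\to0$. By \eqref{eq:rayleigh}, no
non-zero element of $H$ is orthogonal to all the $\varphi_m$. Hence no eigenvalue
has been missed, and the $\varphi_m$ span a dense subspace of $H$, thus of
$L^2(\mu)$. Finally, Lemma~\ref{lem:cauchy} with $y=b$ shows that $f\mapsto f(a)$
is injective on each eigenspace, so the eigenvalues are simple. The constant
functions give $\lambda_0=0$.
\end{proof}

\section{The kernel of $\Hone$ and its spectral decomposition}
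\label{sec:main}

We now prove the theorem of \citet{RLG}, and then check it on an example.

\subsection{Main result}

\begin{prop}[Mercer and single-pair representations]
\label{prop:main}
Let $\varphi_m$ and $\alpha_m$ be as in Lemma~\ref{lem:basis}.
\begin{itemize}
\item[(a)] The space $\Hone$ is a RKHS, and its kernel satisfies
$\int_a^bK(x,y)\,d\mu(y)=1$ for every $x\in[a,b]$.
\item[(b)] The kernel is continuous on $[a,b]^2$ and has the Mercer decomposition
\begin{equation}
\label{eq:mercer}
K(x,y)=\sum_{m=0}^\infty\alpha_m\varphi_m(x)\varphi_m(y),
\end{equation}
which converges uniformly on $[a,b]^2$.
\item[(c)] The equation $f''-V'f'-f=0$ has linearly independent solutions
$\psi,\chi$ with $\psi'(a)=\chi'(b)=0$. For any such pair,
\begin{equation}
\label{eq:pair}
K(x,y)=\frac1C\,\psi(\min(x,y))\,\chi(\max(x,y)),
\end{equation}
where $C=\chi(b)\int_a^b\psi\,d\mu=\psi(a)\int_a^b\chi\,d\mu\neq0$.
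\end{itemize}
\end{prop}

\begin{proof}
(a) Evaluations are continuous on $H$ by Lemma~\ref{lem:interp}. By Riesz's
theorem there is $K_x\in H$ with $\langle f,K_x\rangle_H=f(x)$ for all $f\in H$.
The kernel $K(x,y)=K_x(y)=\langle K_x,K_y\rangle_H$ is symmetric, and $f=1$ gives
$\int K_x\,d\mu=1$.

\medskip
(b) Taking $g=K_x$ in \eqref{eq:eigen} gives
\begin{equation}
\label{eq:coeff}
\langle K_x,\varphi_m\rangle=\alpha_m\varphi_m(x).
\end{equation}
So the basis $(\varphi_m)$ diagonalizes the integral operator with kernel $K$, and
the series in \eqref{eq:mercer} is its Mercer series. Let
$K_M(x,y)=\sum_{m=0}^M\alpha_m\varphi_m(x)\varphi_m(y)$. Fix $x$ and set
$r=K_x-K_M(x,\cdot)$. By \eqref{eq:coeff}, $r$ is orthogonal to
$\varphi_0,\dots,\varphi_M$, whence $\|r\|_H^2=\langle r,K_x\rangle_H=r(x)$.
Lemma~\ref{lem:interp} and \eqref{eq:rayleigh} now give
$$\|r\|_\infty^2\;\le\;c\,\|r\|\,\|r\|_H\;\le\;c\sqrt{\alpha_{M+1}}\,\|r\|_H^2
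\;\le\;c\sqrt{\alpha_{M+1}}\,\|r\|_\infty .$$
As $x$ is arbitrary,
\begin{equation}
\label{eq:remainder}
\sup_{x,y\in[a,b]}|K(x,y)-K_M(x,y)|\le c\sqrt{\alpha_{M+1}}
\xrightarrow[M\to\infty]{}0.
\end{equation}
Each $K_M$ is continuous, and therefore so is $K$.

\medskip
(c) Fix $y\in(a,b]$ and set $f=K(a,b)K_y-K(a,y)K_b$. Then $f(a)=0$, and
$\langle f,g\rangle_H=0$ whenever $g\in H$ vanishes on $[y,b]$.
Lemma~\ref{lem:cauchy} with $\lambda=-1$ shows that $f=0$ on $[a,y]$, that is,
\begin{equation}
\label{eq:product}
K(a,b)\,K(x,y)=K_b(x)\,K_a(y),\qquad a\le x\le y\le b,
\end{equation}
the case $y=a$ being trivial.

It remains to recognize the factors. Lemma~\ref{lem:cauchy} also applies to $K_b$,
with $y=b$ and $\lambda=-1$. By (i), $K_b$ solves $f''-V'f'-f=0$ with $K_b'(a)=0$.
Since $K_b\ne0$ by (a), part (ii) gives $K(a,b)=K_b(a)\ne0$, and then shows that
every solution with $f'(a)=0$ is a multiple of $K_b$. Reflecting the interval, we
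see likewise that the solutions with $f'(b)=0$ are the multiples of $K_a$. The
functions $K_b$ and $K_a$ are linearly independent, because the evaluations at $b$
and $a$ are. The pairs in (c) are thus exactly $\psi=pK_b$, $\chi=qK_a$ with
$pq\ne0$. By (a), both expressions for $C$ equal $pq\,K(a,b)$, and \eqref{eq:pair}
follows from \eqref{eq:product} and the symmetry of $K$.
\end{proof}

\begin{rem}
Parts (b) and (c) are proved independently of each other, and no derivative of
$\rho$ is used. Part (c) also explains the constant: when $\psi$ and $\chi$ have
mean $1$, they are the sections of the kernel at the two endpoints, and $C=K(a,b)$.
\end{rem}

\subsection{Example}

\begin{example}[Uniform distribution]
\label{ex:uniform}
Let $\rho=1/\ell$, with $\ell=b-a$. The equation in (c) is $f''=f$. So $K_b$ and
$K_a$ are the multiples of $\cosh(x-a)$ and $\cosh(b-x)$ with mean $1$, and the
factor is $\ell/\sinh\ell$ in both cases. Then \eqref{eq:product} gives the kernel
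of \citet{DJ},
$$K(x,y)=\frac{\ell}{\sinh\ell}\cosh(x-a)\cosh(b-y),\qquad x\le y.$$
In \eqref{eq:mercer}, $\lambda_m=(m\pi/\ell)^2$, $\varphi_0=1$ and
$\varphi_m(x)=\sqrt2\cos(m\pi(x-a)/\ell)$ for $m\ge1$.
\end{example}

\section{Truncation error}
\label{sec:error}

Mercer's and Dini's theorems give no speed of convergence. Here, one more use of
Lemma~\ref{lem:interp} makes \eqref{eq:remainder} fully explicit.

\begin{prop}[Speed of uniform convergence]
For all $M\in\N$, with $c=1+2/\min\rho$,
$$\sqrt{\alpha_M}\le\frac{c}{M+1}\qquad\text{and}\qquad
\|K-K_M\|_\infty\le\frac{c^2}{M+2}.$$
\end{prop}

\begin{proof}
Fix $x$, and let $f=\sum_{m=0}^M\varphi_m(x)\varphi_m$ and
$S(x)=\sum_{m=0}^M\varphi_m(x)^2$. Then $f(x)=\|f\|^2=S(x)$ and
$\|f\|_H^2\le S(x)/\alpha_M$. Lemma~\ref{lem:interp} gives
$S(x)\le c/\sqrt{\alpha_M}$. Since $\int S\,d\mu=M+1$, the first bound follows.
Inserting it in \eqref{eq:remainder} gives the second.
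\end{proof}

\begin{rem}
The order $M^{-1}$ cannot be improved in general. In Example~\ref{ex:uniform},
$$K(a,a)-K_M(a,a)=\sum_{m>M}\frac{2}{1+(m\pi/\ell)^2}\sim\frac{2\ell^2}{\pi^2M}.$$
\end{rem}

\end{document}
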